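\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{A Level Set Proof of Linear Convergence for\\
Decomposable Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ene and Nguyen showed that random coordinate descent, with or without
acceleration, converges linearly on the dual proximal problem of a sum of
submodular functions. The heart of their result is a bound on the distance from
a feasible point to the optimal set. Earlier proofs of this bound use spectral
graph theory or an augmenting path algorithm. In this paper, we write the
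squared distance as the integral of a step function, and we bound the integral
by the height of the function times the length of its support. Both convergence
theorems follow at full strength. The only property of submodular functions
that we use is the optimality of the greedy algorithm.
\end{abstract}

\section{Introduction}

Many submodular functions in vision and learning are sums
$F=F_1+\dots+F_r$ of terms that are easy to handle one at a time. Jegelka, Bach,
and Sra \cite{JBS13} reduced the minimization of such a sum to a geometric
problem: choose a point from the base polytope of each term so that the sum of
the points is as short as possible. Ene and Nguyen \cite{EN15} gave two random
coordinate descent algorithms for this problem, RCDM and ACDM, and they proved
that both converge linearly.

The objective depends only on the sum of the points, so it is flat in many
directions. The difficult step is therefore an \emph{error bound}, which says
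that a feasible solution whose sum is nearly optimal is close to an optimal
solution. This is the key theorem of \cite{EN15}, and both rates are derived
from it.

\medskip\noindent{\bf Our contributions.}
We give a short direct proof of the error bound. The nearest optimal solution
comes with a Lagrange multiplier, and we integrate one inequality over the level
sets of that multiplier. We also reduce the analysis of an RCDM iteration to a
single use of the Pythagorean inequality for projections. For a ground set of
size $n$, the resulting statements compare with those of \cite{EN15} as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll|ll}
 & \multicolumn{2}{c|}{Ene and Nguyen} & \multicolumn{2}{c}{This paper}\\ \hline
Error bound constant & Theorem 2 & $1/(nr)$
  & Theorem~\ref{thm:key} & $\sqrt2/(n\sqrt r)$\\
RCDM contraction factor & Theorem 4 & $1-2/(n^2r^2+r)$
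  & Theorem~\ref{thm:rcdm} & $1-2/(n^2r)$\\
ACDM epoch length & Theorem 6 & $4nr^{3/2}+1$
  & Theorem~\ref{thm:acdm} & any $m\ge 3nr$
\end{tabular}
\end{center}
Each statement on the right implies the one on its left. The better dependence
on $r$ was already obtained in \cite{ENV17}; our contribution is the proof.
These three theorems assume nothing beyond elementary convexity and linear
programming duality. As a by-product, Appendix~\ref{app:sharp} extracts the best
possible constant in the error bound from the same integral.

\medskip\noindent{\bf Earlier proofs.}
Ene and Nguyen deduce the error bound from a theorem of Nishihara, Jegelka, and
Jordan \cite{NJJ14}. That theorem is proved by passing from distances to angles
between faces of polyhedra, from angles to the eigenvalues of a graph Laplacian,
and from eigenvalues to cuts by Cheeger's inequality.

The closest work, and the simplest earlier proof that we know, is due to Ene,
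Nguyen, and V\'egh \cite[Lemma 4.1]{ENV17}. They move the feasible solution to
an optimal one by augmenting along shortest paths in an exchange graph. One has
to show that a path exists, that simultaneous exchanges along it preserve
feasibility, and that the process terminates. They prove the first claim using
the lattice of tight sets, and they obtain the other two from the analysis of
the submodular intersection algorithm of Fujishige and Zhang \cite{FZ92}. Li and
Milenkovic \cite{LM18} extend the lemma to weighted norms, and the inequality in
Theorem~\ref{thm:key} is an unweighted case of theirs. Our proof has no exchange
graph and no iterative process, so none of the three claims is needed.

The tools that we combine are classical. Proving error bounds through dual
multipliers goes back to Hoffman \cite{Hoffman52}. Summing slacks over level
sets is a standard way to round an approximate minimum norm point to a set; see
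Bach \cite{Bach13} and Chakrabarty, Jain, and Kothari \cite{CJK14}.

\subsection{Preliminaries and Background}

Let $V=\{1,\dots,n\}$. For $w\in\R^n$ and $U\subseteq V$, write
$w(U)=\sum_{v\in U}w_v$. The functions $F_1,\dots,F_r\colon 2^V\to\R$ are
submodular with $F_i(\emptyset)=0$, and their base polytopes are
\[
B(F_i)=\{w\in\R^n : w(U)\le F_i(U)\text{ for all }U\subseteq V,\ w(V)=F_i(V)\}.
\]
Let $\sY=B(F_1)\times\dots\times B(F_r)$. For
$y=(y^{(1)},\dots,y^{(r)})\in\R^{nr}$, let $Ay=\sum_i y^{(i)}$. Both algorithms
solve the problem
\begin{equation}
\min_{y\in\sY}\ g(y),\qquad g(y)=\norm{Ay}^2, \tag{Prox-DSM}
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm. If $s^*$ is the minimum norm point
of the polytope $A\sY$, the set of optimal solutions is
$E=\{y\in\sY : Ay=s^*\}$. We write $\Delta(y)=g(y)-\norm{s^*}^2$ for the
optimality gap and $d(y,E)$ for the distance from $y$ to $E$. We assume
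$n\ge2$, since for $n=1$ the set $\sY$ is a single point and there is nothing to
prove.

We use three textbook facts. The first is the Pythagorean inequality. If
$p=\Pi_K(c)$ is the projection of $c$ onto a closed convex set $K$ and
$q\in K$, then $\ip{c-p}{q-p}\le0$, or equivalently
\begin{equation}\label{eq:pyth}
\norm{p-c}^2+\norm{p-q}^2\le\norm{q-c}^2 .
\end{equation}

The second is the \emph{multiplier rule} for linear constraints. If $x$
minimizes a differentiable convex function $\phi$ over $\{z\in\sY : Az=s^*\}$,
then there is a $\lambda\in\R^n$ such that $x$ maximizes
$\ip{\lambda}{Az}-\ip{\nabla\phi(x)}{z}$ over all $z\in\sY$. This is linear
programming duality for the objective $\ip{\nabla\phi(x)}{z}$, which $x$ also
minimizes. It needs no constraint qualification because $\sY$ is a polytope.

The third is the optimality condition behind the greedy algorithm. Its short
proof is recalled in Appendix~\ref{app:greedy}.

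\begin{lemma}[Edmonds \cite{Edmonds70}]\label{lem:greedy}
If $x$ maximizes $\ip{w}{\cdot}$ over $B(F_i)$, then $x(U)=F_i(U)$ for every
level set $U=\{v : w_v>t\}$, $t\in\R$.
\end{lemma}

\section{Random Coordinate Descent Algorithm}\label{sec:rcdm}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.8\textwidth}
\underline{\bf RCDM}\\[2pt]
Input: $y_0\in\sY$. For $k=0,1,\dots$\\
\hspace*{1.5em}Draw $i\in\{1,\dots,r\}$ uniformly at random\\
\hspace*{1.5em}$y_{k+1}^{(i)}\leftarrow\Pi_{B(F_i)}\big(y_k^{(i)}-Ay_k\big)$,
and $y_{k+1}^{(j)}\leftarrow y_k^{(j)}$ for $j\ne i$
\end{minipage}}
\caption{The RCDM algorithm of \cite{EN15}, with the update written as a
projection.}
\label{fig:rcdm}
\end{figure}

This section treats the algorithm in Figure~\ref{fig:rcdm}. In \cite{EN15}, the
new block is defined as the minimizer of
$\ip{\nabla_i g(y_k)}{z-y_k^{(i)}}+\norm{z-y_k^{(i)}}^2$ over $z\in B(F_i)$.
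Since $\nabla_i g(y)=2Ay$, completing the square gives the projection in the
figure.

\medskip\noindent{\bf Outline of the analysis:}
We first prove the error bound. Let $h$ be the displacement from a feasible
point to the nearest optimal solution. Block $i$ of that solution maximizes the
linear function $\lambda-h^{(i)}$, for a vector $\lambda$ common to all blocks,
and we compare the level sets of $\lambda-h^{(i)}$ with those of $\lambda$. We
then use the error bound to show that each iteration contracts the potential
$d(y,E)^2+\Delta(y)$ in expectation.

\begin{theorem}\label{thm:key}
Let $y\in\sY$ and let $y^*$ be the point of $E$ nearest to $y$. Then
\[
\norm{y-y^*}\ \le\ \sqrt{\frac n2}\,\norm{A(y-y^*)}_1\ \le\
\frac{n}{\sqrt2}\,\norm{A(y-y^*)} .
\]
In particular, the matrix $S=A/\sqrt r$ of \cite{EN15} satisfies
$\norm{S(y-y^*)}\ge\frac{\sqrt2}{n\sqrt r}\norm{y-y^*}\ge\frac1{nr}\norm{y-y^*}$.
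\end{theorem}

\begin{proof}
Let $h=y^*-y$. The multiplier rule for $\phi(z)=\frac12\norm{z-y}^2$ gives a
$\lambda\in\R^n$ such that each block $(y^*)^{(i)}$ maximizes
$\ip{\lambda-h^{(i)}}{\cdot}$ over $B(F_i)$. For $t\in\R$, define
\[
U_t=\{v:\lambda_v>t\},\qquad U_t^i=\{v:\lambda_v-h_v^{(i)}>t\},\qquad
\psi(t)=\sum_{i=1}^r\Big(h^{(i)}(U_t)-h^{(i)}(U_t^i)\Big).
\]
We compute the area under the step function $\psi$, and we bound its height and
its width.

\smallskip\emph{Area.} We have
\[
\int_\R\psi(t)\,dt=\sum_{i,v}h_v^{(i)}\int_\R
\Big(\mathbf 1[t<\lambda_v]-\mathbf 1[t<\lambda_v-h_v^{(i)}]\Big)dt
=\sum_{i,v}\big(h_v^{(i)}\big)^2=\norm h^2 .
\]

\emph{Height.} By Lemma~\ref{lem:greedy} and the feasibility of $y$, we have
$h^{(i)}(U_t^i)=F_i(U_t^i)-y^{(i)}(U_t^i)\ge0$. The entries of each $h^{(i)}$
sum to zero, and hence so do those of $Ah$. Therefore
\begin{equation}\label{eq:height}
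\psi(t)\le (Ah)(U_t)\le\tfrac12\norm{Ah}_1 .
\end{equation}

\emph{Width.} Let $I_v$ be the smallest interval containing
$\lambda_v,\lambda_v-h_v^{(1)},\dots,\lambda_v-h_v^{(r)}$. If $t$ lies outside
$T=\bigcup_v I_v$, then $U_t^i=U_t$ for all $i$, and so $\psi(t)=0$. The length
$|I_v|$ has the form $|h_v^{(i)}|$ or $|h_v^{(i)}-h_v^{(j)}|$ with $i\ne j$.
Thus $|I_v|^2\le2\sum_i(h_v^{(i)})^2$, and the Cauchy--Schwarz inequality gives
$|T|\le\sum_v|I_v|\le\sqrt{2n}\,\norm h$.

\smallskip
Since the area is at most the height times the width,
\[
\norm h^2\le\tfrac12\norm{Ah}_1\cdot\sqrt{2n}\,\norm h .
\]
This gives the first inequality. The second follows from
$\norm{Ah}_1\le\sqrt n\,\norm{Ah}$.
\end{proof}

We now turn to the rate. The potential below is the one used in \cite{EN15},
where it is adapted from Nesterov's analysis \cite{Nesterov12}.\footnote{The
statement of Theorem 4 in the arXiv version of \cite{EN15} has $d(y_k,E)$ next
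to $g(y_{k+1})$. This is a misprint: the inequality proved there has equal
indices, as ours does.}

\begin{theorem}\label{thm:rcdm}
Let $\Phi(y)=d(y,E)^2+\Delta(y)$. For all $k\ge0$, the iterates of RCDM satisfy
\[
\E[\Phi(y_k)]\le\Big(1-\frac2{n^2r}\Big)^k\Phi(y_0)
\le\Big(1-\frac2{n^2r^2+r}\Big)^k\Phi(y_0).
\]
\end{theorem}

\begin{proof}
Condition on $y_k$. Let $y^*$ be the point of $E$ nearest to $y_k$, and let
$h=y^*-y_k$ and $a=Ay_k$. Suppose that block $i$ is drawn. We apply
\eqref{eq:pyth} with $c=y_k^{(i)}-a$, $p=y_{k+1}^{(i)}$, and $q=(y^*)^{(i)}$.
Since $p-c=Ay_{k+1}$ and $q-c=a+h^{(i)}$, it reads
\[
g(y_{k+1})+\norm{y_{k+1}^{(i)}-(y^*)^{(i)}}^2
\le g(y_k)+\norm{h^{(i)}}^2+2\ip{a}{h^{(i)}} .
\]
The other blocks do not move and $d(y_{k+1},E)\le\norm{y_{k+1}-y^*}$, so
$\Phi(y_{k+1})\le\Phi(y_k)+2\ip{a}{h^{(i)}}$. Averaging over $i$, we get
\[
\E_i[\Phi(y_{k+1})]-\Phi(y_k)\ \le\ \frac2r\ip{a}{Ah}
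\ =\ -\frac1r\Big(\Delta(y_k)+\norm{Ah}^2\Big)
\ \le\ -\frac2{n^2r}\,\Phi(y_k).
\]
The equality comes from expanding $\norm{s^*}^2=\norm{a+Ah}^2$. The last step
uses $\norm{Ah}^2\ge\frac2{n^2}\norm h^2$, which is Theorem~\ref{thm:key},
together with $2/n^2\le1$. The theorem follows by induction on $k$.
\end{proof}

\section{Accelerated Coordinate Descent Algorithm}\label{sec:acdm}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\underline{\bf One epoch of ACDM}\\[2pt]
Input: $x_0\in\sY$. Set $z_0=x_0$ and $\theta_0=1/r$. For $k=0,\dots,m-1$\\
\hspace*{1.5em}$w_k\leftarrow(1-\theta_k)x_k+\theta_kz_k$\\
\hspace*{1.5em}Put each $i\in\{1,\dots,r\}$ in $R_k$ independently with
probability $1/r$\\
\hspace*{1.5em}$z_{k+1}^{(i)}\leftarrow
\Pi_{B(F_i)}\big(z_k^{(i)}-\frac1{4r\theta_k}\nabla_ig(w_k)\big)$ for
$i\in R_k$, and $z_{k+1}^{(i)}\leftarrow z_k^{(i)}$ for $i\notin R_k$\\
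\hspace*{1.5em}$x_{k+1}\leftarrow w_k+r\theta_k(z_{k+1}-z_k)$\\
\hspace*{1.5em}$\theta_{k+1}\leftarrow$ the positive solution of
$\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$\\
Output: $x_m$
\end{minipage}}
\caption{The APPROX algorithm \cite{FR15} for (Prox-DSM). The implementation in
\cite{EN15} stores the same iterates implicitly, as $w_k=\theta_k^2u_k+z_k$ and
$x_{k+1}=\theta_k^2u_{k+1}+z_{k+1}$.}
\label{fig:acdm}
\end{figure}

ACDM repeatedly restarts the APPROX algorithm of Fercoq and Richt\'arik
\cite{FR15}. It begins at some $y_0\in\sY$, and $y_{\ell+1}$ is the output of
Figure~\ref{fig:acdm} on input $y_\ell$. We keep the restart argument of
\cite{EN15} and supply it with Theorem~\ref{thm:key}.

\begin{theorem}\label{thm:acdm}
Suppose that each epoch has $m\ge3nr$ iterations; this includes the epoch length
$4nr^{3/2}+1$ of \cite{EN15}. Then
$\E[\Delta(y_\ell)]\le2^{-\ell}\Delta(y_0)$ for all $\ell\ge0$.
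\end{theorem}

We need the usual sublinear guarantee for APPROX, which does not involve
submodularity. To keep the paper self-contained, we prove it in
Appendix~\ref{app:approx}.

\begin{lemma}[{\cite[Theorem 3]{FR15}}]\label{lem:approx}
For $m\ge1$, the output $x_m$ of Figure~\ref{fig:acdm} lies in $\sY$, and
\[
\E[\Delta(x_m)]\le\frac{4r^2}{(m-1+2r)^2}\Big(\Delta(x_0)+2\,d(x_0,E)^2\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:acdm}]
Inequality \eqref{eq:pyth} with $K=A\sY$ and $c=0$ gives
$\norm{Ay-s^*}^2\le\Delta(y)$ for all $y\in\sY$. Hence
$2\,d(y,E)^2\le n^2\Delta(y)$ by Theorem~\ref{thm:key}. Since
$m-1+2r\ge(3n+1)r$, Lemma~\ref{lem:approx} yields
\[
\E[\Delta(y_{\ell+1})\mid y_\ell]\le\frac{4(n^2+1)}{(3n+1)^2}\,\Delta(y_\ell)
\le\frac12\,\Delta(y_\ell),
\]
and the theorem follows by induction on $\ell$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

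Relabel $V$ so that $w_1\ge\dots\ge w_n$. Write $[j]=\{1,\dots,j\}$, and let
$b_j=F_i([j])-F_i([j-1])$, so that $b([j])=F_i([j])$. For $j\in U$,
submodularity gives $b_j\le F_i(U\cap[j])-F_i(U\cap[j-1])$. Summing over
$j\in U$ gives $b(U)\le F_i(U)$, and thus $b\in B(F_i)$. By the optimality of
$x$ and summation by parts,
\[
0\ge\ip{w}{b-x}=\sum_{j=1}^{n-1}(w_j-w_{j+1})\big(F_i([j])-x([j])\big).
\]
Every term is nonnegative, so $x([j])=F_i([j])$ whenever $w_j>w_{j+1}$. This
covers all level sets except $\emptyset$ and $V$, for which the claim holds by
definition. \qed

\section{Proofs omitted from Section~\ref{sec:acdm}}\label{app:approx}

We prove Lemma~\ref{lem:approx} by specializing the argument of \cite{FR15} to
the quadratic $g$. The recursion for $\theta_k$ gives
$\theta_{k+1}^{-1}=\frac12+(\frac14+\theta_k^{-2})^{1/2}\ge\frac12+\theta_k^{-1}$.
Thus $\theta_k$ decreases, and $\theta_k\le2/(k+2r)$.

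\medskip\noindent\emph{Feasibility.}
Every $z_k$ lies in $\sY$. We show by induction that
$w_k\in r\theta_kz_k+(1-r\theta_k)\sY$, which is clear for $k=0$. If it holds
for $k$, then $x_{k+1}$ lies in the convex set
$K=r\theta_kz_{k+1}+(1-r\theta_k)\sY\subseteq\sY$. So does $z_{k+1}$, and hence
so does $w_{k+1}$. The set $K$ is a copy of $\sY$ shrunk towards $z_{k+1}$, and
it can only grow when $\theta_k$ is replaced by $\theta_{k+1}$. This completes
the induction and shows that every $x_k$ lies in $\sY$.

\medskip\noindent\emph{Rate.}
Let $y^*$ be the point of $E$ nearest to $x_0$, and let $D_k=\norm{z_k-y^*}^2$.
Condition on the state at the start of iteration $k$. Write $\theta=\theta_k$,
$G=\nabla g(w_k)$, and $\delta=\Pi_\sY(z_k-G/(4r\theta))-z_k$. Independently for
each $i$, block $i$ of $z_{k+1}-z_k$ equals $\delta^{(i)}$ with probability
$1/r$ and is zero otherwise. Since $\norm{A\delta}^2\le r\norm\delta^2$, we have
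\begin{align}
\E\norm{A(z_{k+1}-z_k)}^2
&=\frac1{r^2}\norm{A\delta}^2+\Big(\frac1r-\frac1{r^2}\Big)\norm\delta^2
\le\frac2r\norm\delta^2, \label{eq:var}\\
D_k-\E[D_{k+1}]&=\frac1r\Big(D_k-\norm{z_k+\delta-y^*}^2\Big). \label{eq:dist}
\end{align}
Therefore
\begin{align*}
\E[g(x_{k+1})]
&\le g(w_k)+\theta\ip{G}{\delta}+2r\theta^2\norm\delta^2\\
&\le g(w_k)+\theta\ip{G}{y^*-z_k}
   +2r\theta^2\big(D_k-\norm{z_k+\delta-y^*}^2\big)\\
&\le(1-\theta)g(x_k)+\theta g(y^*)+2r^2\theta^2\big(D_k-\E[D_{k+1}]\big).
\end{align*}
The first line expands the quadratic $g$ around $w_k$ and applies
\eqref{eq:var}. The second is \eqref{eq:pyth} for the projection that defines
$\delta$, with $q=y^*$. The third uses \eqref{eq:dist}, the identity
$\theta(y^*-z_k)=(1-\theta)(x_k-w_k)+\theta(y^*-w_k)$, and the convexity of $g$.

We subtract $g(y^*)$, divide by $\theta_k^2$, and take full expectations to get
\[
\E\Big[\frac{1}{\theta_k^2}\Delta(x_{k+1})+2r^2D_{k+1}\Big]
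\le\E\Big[\frac{1-\theta_k}{\theta_k^2}\Delta(x_k)+2r^2D_k\Big].
\]
These inequalities telescope, because
$(1-\theta_k)/\theta_k^2=1/\theta_{k-1}^2$ for $k\ge1$. As
$(1-\theta_0)/\theta_0^2\le r^2$, we obtain
$\E[\Delta(x_m)]\le r^2\theta_{m-1}^2(\Delta(x_0)+2D_0)$. The lemma now follows
from $\theta_{m-1}\le2/(m-1+2r)$. \qed

\section{The optimal constant in Theorem~\ref{thm:key}}\label{app:sharp}

Nothing above depends on this appendix. Theorem~\ref{thm:key} says that
$\norm{A(y-y^*)}^2\ge\frac2{n^2}\norm{y-y^*}^2$. A closer look at the same
integral gives the exact worst-case constant, which is asymptotic to
$\pi^2/(2n^2)$.

\begin{proposition}
Let $\sigma=1-\cos(\pi/n)$. In the setting of Theorem~\ref{thm:key}, we have
$\norm{A(y-y^*)}^2\ge\sigma\norm{y-y^*}^2$. For all $n,r\ge2$, there is an
instance in which equality holds with $y\ne y^*$.
\end{proposition}

\begin{proof}
We keep the notation from the proof of Theorem~\ref{thm:key}, and we relabel $V$
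so that $\lambda_1\le\dots\le\lambda_n$. Let
$\mu_v=|T\cap(-\infty,\lambda_v)|$, and let $\bar\mu$ be the constant vector
with the same mean as $\mu$. Integrating the first inequality of
\eqref{eq:height} over $T$ gives
\begin{equation}\label{eq:mu}
\norm h^2\le\ip{\mu}{Ah}=\ip{\mu-\bar\mu}{Ah}\le\norm{\mu-\bar\mu}\,\norm{Ah}.
\end{equation}
The set $T$ is the union of the segments $I_{i,v}$ joining $\lambda_v$ to
$\lambda_v-h_v^{(i)}$. Each of these has an endpoint outside the open interval
$J_j=(\lambda_j,\lambda_{j+1})$. Hence $T\cap J_j$ is covered by at most two of
them, one entering from each side, and
\[
\sum_{j=1}^{n-1}(\mu_{j+1}-\mu_j)^2=\sum_{j=1}^{n-1}|T\cap J_j|^2
\le2\sum_{i,v}\sum_{j=1}^{n-1}|I_{i,v}\cap J_j|^2
\le2\sum_{i,v}|I_{i,v}|^2=2\norm h^2 .
\]
The discrete Wirtinger inequality \cite{FTT55} states that
$\sum_{j<n}(\mu_{j+1}-\mu_j)^2\ge2\sigma\norm{\mu-\bar\mu}^2$ for all
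$\mu\in\R^n$. Thus $\norm{\mu-\bar\mu}\le\norm h/\sqrt\sigma$, and
\eqref{eq:mu} gives the bound.

For equality, we use a variant of the cycle and path examples of
\cite{NJJ14,LM18}. Let $F_1$ and $F_2$ be the cut functions of the odd and the
even edges of the path $1,2,\dots,n$, and let the other $F_i$ be zero. The
points $y\in\sY$ correspond to the vectors $c\in[-1,1]^{n-1}$, where edge $j$
contributes $c_j(e_j-e_{j+1})$ to its block. With $c_0=c_n=0$, we have
$\norm y^2=2\norm c^2$ and $(Ay)_j=c_j-c_{j-1}$. In particular, $E=\{0\}$. The
choice $c_j=\sin(j\pi/n)$ satisfies $2c_j-c_{j-1}-c_{j+1}=2\sigma c_j$, and so
$\norm{Ay}^2=2\sigma\norm c^2=\sigma\norm y^2$.
\end{proof}

In the same instance, $c=(1,\dots,1)$ gives
$\norm y=\sqrt{(n-1)/2}\,\norm{Ay}_1$. The factor $\sqrt{n/2}$ in
Theorem~\ref{thm:key} is therefore asymptotically optimal. In particular, the
factor $\sqrt n/2$ printed in the arXiv version of \cite[Lemma 4.1]{ENV17}
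should be read as $\sqrt{n/2}$, as it is in \cite{LM18}.

\end{document}
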